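\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\FE}{\mathcal{F}_E}
\newcommand{\G}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When does the gradient flow find an E-optimal design?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Wasserstein steepest-ascent flow for the $E$-criterion has stationary limit
points, but a stationary design need not be optimal. We determine what the flow
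attains in two classes of models. For the second-order response surface model on
the $k$-dimensional ball, the answer depends on the scaling of the interaction
terms. With the rotation-invariant scaling and $k\ge6$, the flow converges to an
$E$-optimal design from every radially nonincreasing density, although suboptimal
traps accumulate at the optimum. The tie between eigenvalues, which makes the
criterion nonsmooth, is what fixes the weight at the centre. With the usual
monomials, the flow from the uniform distribution fails in every sufficiently high
dimension. It does essentially no better than the best rotatable design, and its
limiting efficiency is $1-1/k+o(1/k)$. For invariant orthonormal models on spheres,
tori and similar spaces, the flow reaches an $E$-optimal design in finite time from
an open dense set of initial designs that contains every density of finite entropy.
\end{abstract}

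\section{Introduction}

Let $\Omega\subset\R^d$ be a compact design space and $f:\Omega\to\R^m$ a
regression vector. An approximate design is a probability measure $\rho$ on
$\Omega$. It is $E$-optimal if it maximizes
\[
\FE(\rho)=\lambda_{\min}(M_\rho),\qquad M_\rho=\int_\Omega f(x)f(x)^\T\rho(dx).
\]
Classical algorithms improve a design by transferring weight between points that
may be far apart. Wasserstein methods instead move the points continuously and
leave their weights alone. \citet{jin} introduced such a method for the $A$- and
$D$-criteria and described its critical points. \citet{shi} constructed a
steepest-ascent flow for the nonsmooth $E$-criterion and proved that its limit
points are stationary.

Stationarity only requires each support point to be a critical point of a
sensitivity function, whereas the equivalence theorem requires a global maximum.
The difference matters whenever the optimal support is disconnected, because the
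flow must then deliver exactly the right mass to each component. Consider the
second-order response surface model on the unit ball of $\R^k$. Its $E$-optimal
designs put weight $(k+2)/(k^2+2k+2)$ at the centre and the rest on the sphere
\citep{dg}. Nothing in the definition of the flow refers to this number. Yet
\citet[Table~1]{shi}, starting from $100$ uniformly distributed particles, report
the optimal value to three decimal places for $k=2$ and $k=5$. We ask whether the
flow has a mechanism for finding the optimal weights, and whether it does find them
in this model.

General convergence theory does not settle the question. The global optimality
results of \citet{cb} rely on a homogeneous parameterization in which particles can
change their weights. For flows that only transport mass, the closest result is
that of \citet{lr}. They treat quadratic interaction energies on closed manifolds
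with kernels that are diagonal and nonnegative in a Laplace eigenbasis, and use the
entropy as a second Lyapunov functional to obtain an $o(1/t)$ energy gap. We know of
no earlier result that identifies the limiting value of the $E$-flow from a
nonstationary initial density. Our contributions are the following.

\smallskip\noindent
(i) There is such a mechanism. If the interaction terms are written as
$2^{1/2}x_ix_j$ and $k\ge6$, the flow on the ball converges to an $E$-optimal design
from every radially nonincreasing density (Theorem~\ref{thm:success}). Two
eigenvalues compete, and excess mass is released from the interior until they
balance. The smooth $D$-criterion does not correct such an excess
(Remark~\ref{rem:D}).

\smallskip\noindent
(ii) In the parameterization of \citet{shi}, the mechanism selects the wrong weight
when $k$ is large. The flow from the uniform distribution has limiting efficiency
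$1-1/k+O(k^{-5/4}\log k)$ (Theorem~\ref{thm:failure}). The optimal design is not
rotatable, and the weights become fixed before the directions of the points have
had time to adjust.

\smallskip\noindent
(iii) For invariant orthonormal models on homogeneous design spaces, the flow
reaches the optimum in finite time from every density of finite entropy and from
all nearby designs (Theorem~\ref{thm:finite}). The particle flow therefore stops at
an exactly optimal equal-weight design, with probability exponentially close to one
in the number of particles.

\medskip
\textit{Notation.}
We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner
product of $L^2(\rho;\R^d)$, $W_2$ for the $2$-Wasserstein distance, $T_\Omega(x)$
for the tangent cone and $\Pi$ for Euclidean projection. Let $\Delta$ be the set of
positive semidefinite $m\times m$ matrices with unit trace, and let
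$\G(M)=\{G\in\Delta:\tr(GM)=\lambda_{\min}(M)\}$. For a symmetric matrix $G$, put
\[
\psi_G(x)=f(x)^\T Gf(x),\qquad v_G(x)=\Pi_{T_\Omega(x)}\nabla\psi_G(x).
\]
A dot denotes a time derivative, and $a_+=\max(a,0)$.

\section{Characteristics of the steepest-ascent flow}\label{sec:flow}

Throughout, $f$ is twice continuously differentiable near $\Omega$, and $\Omega$ is
a compact convex set or a compact smooth submanifold without boundary. In the convex
case, Proposition~5 of \citet{shi} shows that their flow is
\begin{equation}\label{eq:flow}
\partial_t\rho_t+\nabla\cdot(\rho_tv_{G_t})=0,\qquad
G_t\in\arg\min_{G\in\G(M_{\rho_t})}\|v_G\|_{\rho_t}.
\end{equation}
On a submanifold we take \eqref{eq:flow} as the definition. Existence of the flow is
a hypothesis in \citet{shi}. The next proposition supplies it by the usual
monotonicity method \citep{brezis,ags}.

\begin{proposition}[Well-posedness]\label{prop:wp}
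For every design $\rho_0$, equation \eqref{eq:flow} has a unique absolutely
continuous solution. It is the law of $X_t$, where $X_0\sim\rho_0$ and
$\dot X_t=v_{G_t}(X_t)$ for a measurable choice of $G_t$. For almost every $t$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\FE(\rho_t)=\|v_{G_t}\|_{\rho_t}^2 .
\end{equation}
There is $C_0=C_0(\Omega,f)$ such that any two solutions satisfy
\begin{equation}\label{eq:stable}
W_2(\rho_t,\rho_t')\le e^{C_0t}W_2(\rho_0,\rho_0').
\end{equation}
Suppose that a compact group of orthogonal maps $g$ preserves $\Omega$ and $\rho_0$,
and that $f(gx)=U_gf(x)$ with $U_g$ orthogonal. Then $\rho_t$ is invariant, and
$G_t$ can be chosen to commute with every $U_g$.
\end{proposition}

The proof is in Appendix~\ref{app:wp}. In particular, the flow from an empirical
measure is a flow of $N$ equally weighted particles.

\section{The second-order response surface model on the ball}\label{sec:ball}

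\subsection{Symmetric designs and optimal values}

In this section $\Omega$ is the unit ball of $\R^k$, $k\ge2$, and
\[
f(x)=\bigl(1,\ x_1,\ldots,x_k,\ x_1^2,\ldots,x_k^2,\
\kappa^{1/2}x_1x_2,\ldots,\kappa^{1/2}x_{k-1}x_k\bigr)^\T,\qquad 0<\kappa\le2 .
\]
The model of \citet{dg} and \citet{shi} has $\kappa=1$. When $\kappa=2$, the scaling
familiar from the theory of rotatability \citep{bh}, every orthogonal map of $x$ acts
orthogonally on $f(x)$.

Call a design \emph{symmetric} if it is invariant under permutations and sign changes
of the coordinates, and \emph{radial} if it is invariant under all orthogonal maps.
Let $\xi_\alpha$ be the radial design with weight $\alpha$ at the centre and
$1-\alpha$ on the unit sphere. For $x\sim\rho$, write
\[
s=\|x\|^2,\quad \theta=x/\|x\|,\quad u=\sum_i\theta_i^4,\quad
b_j=E(s^j),\quad p=\pr(s<1).
\]
The information matrix of a symmetric design $\rho\ne\delta_0$ splits into four
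blocks. These correspond to the span of $1$ and $s$, the interactions, the contrasts
among the $x_i^2$, and the linear terms. The last three blocks are scalar. The
smallest eigenvalues of the first three are
\[
\mu_1=\min_r\frac{E(s-r)^2}{k+r^2},\qquad
\mu_2=\frac{\kappa E\{s^2(1-u)\}}{k(k-1)},\qquad
\mu_3=\frac{E\{s^2(u-1/k)\}}{k-1}.
\]
The linear block has eigenvalue $b_1/k\ge b_2/k>\mu_1$, so
$\FE(\rho)=\min(\mu_1,\mu_2,\mu_3)$. From now on $r$ denotes the minimizer in $\mu_1$.
The eigenvector equations are $b_1=r(1-\mu_1)$ and $b_2=rb_1+k\mu_1$, and they give
\begin{equation}\label{eq:r}
r^2=\frac{b_2-k\mu_1}{1-\mu_1},\qquad b_2\le b_1\le r\le1 .
\end{equation}
The fraction is increasing in $b_2$ and decreasing in $\mu_1$.

Let $\Lambda(\alpha)$ be the value of $\mu_1$ at $\xi_\alpha$. For
$0<\gamma\le1/(2k)$, define
\[
r_\gamma=1-k\gamma,\qquad
\lambda_\gamma=\frac{\gamma r_\gamma}{1+\gamma r_\gamma},\qquad
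\alpha_\gamma=1-\lambda_\gamma/\gamma .
\]
We use the subscripts $\ast$ and $R$ for these quantities at
\[
\gamma_\ast=\frac{\kappa}{k(k+\kappa)},\qquad \gamma_R=\frac{\kappa}{k(k+2)} .
\]
A uniform direction has $E(u)=3/(k+2)$, so radial designs have
$\mu_2=\gamma_Rb_2$ and $\mu_3=2\mu_2/\kappa$.

\begin{lemma}[Optimal values]\label{lem:static}
(i) Every symmetric design $\rho\neq\delta_0$ satisfies
\[
\Lambda(p)-2E(s;\,s<1)/k\le\mu_1\le\Lambda(1-b_2).
\]
(ii) For $\alpha<1$, the difference $\Lambda(\alpha)-\gamma(1-\alpha)$ has the sign of
$\alpha-\alpha_\gamma$, and $r=r_\gamma$ at $\xi_{\alpha_\gamma}$. The function
$\Lambda$ increases on $[0,\max(1/2,\alpha_\gamma)]$, and
$1/(2k+2)\le\Lambda'\le1/k$ on $[0,1/4]$.

\noindent
(iii) The maximum of $\FE$ over all designs is
$\lambda_\ast=\kappa/\{(k+\kappa)^2+\kappa\}$. Its maximum over radial designs is
$\lambda_R$, attained at $\xi_{\alpha_R}$.
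\end{lemma}

For $\kappa=1$ the value $\lambda_\ast$ is due to \citet[Theorem~4.1]{dg}. Rotatable
designs have the same information matrices as radial ones, and optimal rotatable
designs were studied by \citet{gk}. Appendix~\ref{app:static} gives a short proof
for all $\kappa$. Note that $\lambda_R=\lambda_\ast$ when $\kappa=2$.

\subsection{Radial motion and traps}

Let $\rho_0$ be symmetric with $\FE(\rho_0)>0$. By Proposition~\ref{prop:wp}, we may
take $G_t$ to have the same block structure as $M_{\rho_t}$. Thus
\begin{equation}\label{eq:psi}
\psi_{G_t}=w_1\frac{(s-r)^2}{k+r^2}+hs^2,\qquad
h=w_2\frac{\kappa(1-u)}{k(k-1)}+w_3\frac{u-1/k}{k-1}\ge0 .
\end{equation}
The weights $w_j=w_j(t)$ are nonnegative and sum to one, and $w_j=0$ unless
$\mu_j=\FE(\rho_t)$. An interior point moves according to
\begin{equation}\label{eq:sdot}
\dot s=4s\,\partial_s\psi_{G_t}=8s\Bigl(w_1\frac{s-r}{k+r^2}+hs\Bigr).
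\end{equation}
Since $r\le1$, a point that reaches the sphere stays on it. In the variable $z=1/s-1$,
equation \eqref{eq:sdot} is affine, and its solution is
\begin{equation}\label{eq:z}
z_t=A_t(z_0-c_t)_+,
\end{equation}
where
\[
A_t=\exp\int_0^t\frac{8w_1r}{k+r^2}\,dt',\qquad
c_t=\int_0^t\frac8A\Bigl(w_1\frac{1-r}{k+r^2}+h\Bigr)dt' .
\]
Both are nondecreasing. The factor $A_t$ is common to all points, while $c_t$ depends
on the trajectory through $u$.

\begin{lemma}[Trapping]\label{lem:trap}
Let $\nu$ be symmetric, with $\FE(\nu)>0$ and $p=\nu(s<1)<1/2$, and let $\eta>0$. For
every symmetric $\rho_0$ sufficiently close to $\nu$ in $W_2$,
\[
\FE(\nu)-\eta\le\FE(\rho_t)\le\Lambda(p)+\eta,\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
The lower bound follows from continuity and \eqref{eq:energy}. For the same reason we
may assume that $\mu_1\ge\FE(\nu)/2$ at all times. By \eqref{eq:r}, there is then a
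constant $\bar r<1$, depending only on $\nu$, with $r\le\bar r$. Fix
$0<\eta'<1-\bar r$. By \eqref{eq:sdot}, points with $s>1-\eta'$ never move inwards.
Their mass is at least $1-p-\eta'$ if $\rho_0$ is close to $\nu$. Hence
$1-b_2\le p+3\eta'$ at all times, and Lemma~\ref{lem:static} gives the upper bound
when $\eta'$ is small.
\end{proof}

Thus each $\xi_\alpha$ with $0<\alpha<\min(\alpha_R,1/2)$ traps all nearby symmetric
designs below the optimal value. Letting $\alpha\to0$ shows that smooth positive
initial densities can have arbitrarily small limiting efficiency. A positive result
therefore needs a hypothesis on the shape of $\rho_0$.

\subsection{Convergence under the rotation-invariant scaling}

Let $\mathcal R$ be the class of laws of $s$ that consist of a possible atom at $1$
and a density $g(s)s^{k/2-1}$ on $(0,1)$ with $g$ nonincreasing. It contains the law
of $s$ under every radially nonincreasing density on the ball.

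\begin{lemma}[An invariant class]\label{lem:class}
(i) The class $\mathcal R$ is preserved by $z\mapsto A(z-c)_+$ for $A\ge1$ and $c\ge0$.

\noindent
(ii) If $k\ge6$, every law in $\mathcal R$ satisfies
$\pr\{s<k/(k+2)\}\ge1-E(s^2)$.
\end{lemma}

\begin{proof}
A law is in $\mathcal R$ when the density of $z$ on $(0,\infty)$ is $(1+z)^{-k/2-1}$
times a nondecreasing function. Part (i) follows because $(1+z)/(1+c+z/A)$ is
nondecreasing in $z$.

For (ii), put $a=k/(k+2)$ and $\phi(s)=1_{\{s<a\}}-1+s^2$. This function is positive
on $(0,a)$, negative on $(a,1)$ and zero at $1$. Therefore
\[
E\phi(s)\ge g(a)\int_0^1\phi(s)s^{k/2-1}ds
=\frac{2g(a)}{k}\Bigl(a^{k/2}-\frac4{k+4}\Bigr).
\]
For $k=6$ the bracket is $27/64-2/5>0$. For $k\ge7$ it exceeds $e^{-1}-4/11>0$.
\end{proof}

\begin{theorem}[Convergence to the optimum]\label{thm:success}
Let $\kappa=2$ and $k\ge6$. If $\rho_0$ has a radially nonincreasing density, then
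$\rho_t$ converges in $W_2$ to the $E$-optimal design $\xi_{\alpha_\ast}$. The same
holds for every radial $\rho_0$ whose law of $s$ is in $\mathcal R$ and satisfies
$b_2\le1-\alpha_\ast$.
\end{theorem}

\begin{proof}
A radially nonincreasing density has
\[
b_2\le\frac{k}{k+4}<\frac{k(k+2)}{(k+2)^2+2}=1-\alpha_\ast,
\]
so it suffices to prove the second assertion. We have $\FE(\rho_0)>0$, since $\rho_0$
has a nonzero absolutely continuous part. Apply Proposition~\ref{prop:wp} with the
full orthogonal group. Then $\mu_2=\mu_3=\gamma_\ast b_2$ and
$h=(1-w_1)\gamma_\ast$. The directions do not move, and $c_t$ is common to all points.
By \eqref{eq:z} and Lemma~\ref{lem:class}, the law of $s$ stays in $\mathcal R$.

First we identify the form of the limit. The function $c_t$ is bounded, since
otherwise $\mu_1\le p/(k+1)\to0$, contrary to \eqref{eq:energy}. Suppose that $A_t$
were bounded too. As $r\ge b_1\ge k\FE(\rho_0)$, this would give
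$\int_0^\infty w_1\,dt<\infty$, hence $\int_0^\infty h\,dt=\infty$ and $c_t\to\infty$.
So $A_t\to\infty$. By \eqref{eq:z}, $\rho_t\to\xi_\alpha$ with
$\alpha=\pr(z_0>c_\infty)$, and $\alpha<1$ because $\FE(\xi_\alpha)>0$. Moreover
$w_1>0$, and hence $\mu_1\le\mu_2$, at arbitrarily large times. In the limit
$\Lambda(\alpha)\le\gamma_\ast(1-\alpha)$, so $\alpha\le\alpha_\ast$ by
Lemma~\ref{lem:static}.

Suppose that $\alpha<\alpha_\ast$. Then there is a last time $t_0$ at which
$b_2=1-\alpha_\ast$. For $t>t_0$ we have $\mu_2=\mu_3>\lambda_\ast$, so
$\mu_1\le\lambda_\ast$, $w_1=1$ and $h=0$. By \eqref{eq:r},
\[
r^2\ge\frac{1-\alpha_\ast-k\lambda_\ast}{1-\lambda_\ast}=r_\ast^2,\qquad
r_\ast=\frac k{k+2}.
\]
By \eqref{eq:sdot}, the points with $s<r_\ast$ at time $t_0$ move inwards ever after.
Lemma~\ref{lem:class} shows that their mass is at least $1-b_2(t_0)=\alpha_\ast$.
Thus $\alpha\ge\alpha_\ast$, a contradiction.
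\end{proof}

\begin{corollary}[Consistency of the particle flow]\label{cor:ball}
In the setting of Theorem~\ref{thm:success}, let $\rho^N_t$ be the flow started from
$N$ independent draws from $\rho_0$. Then
$\lim_{N\to\infty}\lim_{t\to\infty}\FE(\rho_t^N)=\lambda_\ast$ almost surely.
\end{corollary}

\begin{proof}
For every $T$, the inner limit lies between $\FE(\rho_T^N)$ and $\lambda_\ast$. By
\eqref{eq:stable}, $\FE(\rho_T^N)\to\FE(\rho_T)$ almost surely. Now let $T\to\infty$.
\end{proof}

\begin{remark}[The role of nonsmoothness]\label{rem:D}
Place mass $\alpha$ uniformly on a very small ball about the centre, and the rest
uniformly on the sphere. If $\alpha>\alpha_\ast$, Theorem~\ref{thm:success} says that
the $E$-flow removes exactly the excess. The $D$-flow does not do this. The radial
$D$-optimal design is $\xi_{\alpha_D}$ for some $\alpha_D\in(0,1)$ \citep{kiefer}. On
radial designs, $f^\T M_\rho^{-1}f$ is a strictly convex quadratic in $s$, and at the
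optimum its vertex is $1/2$. Since $\log\det$ is strictly concave, the vertex stays
above $1/4$ along any radial $D$-flow that starts near the optimal value. If $\alpha$
is slightly larger than $\alpha_D$, the central mass therefore moves inwards for all
time and the excess persists.
\end{remark}

\subsection{Loss of efficiency under the monomial scaling}

When $\kappa<2$, an optimal design must have nonuniform directions. The flow does move
the directions, but in high dimension it moves them too little before the weights are
fixed. The next proposition describes the state that it reaches. Here and in its
proof, constants depend only on $\kappa$.

\begin{proposition}[The weight selected by the flow]\label{prop:weight}
Fix $0<\kappa<2$, and let $\rho_0$ be uniform on the ball. For all sufficiently large
$k$ there is a finite time $T$ at which $\FE(\rho_T)=\mu_1$ and
\[
|p-\alpha_R|+E(s;\,s<1)\le Ck^{-9/4}\log k .
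\]
\end{proposition}

The proof is in Appendix~\ref{app:weight}. The weight $w_2$ in \eqref{eq:psi} both
turns the directions and pushes interior mass onto the sphere. Equalizing $\mu_2$ and
$\mu_3$ would require the accumulated weight $k^{-2}\int w_2\,dt$ to be at least a
power of $k$. We show that the excess interior mass is exhausted while this quantity
is still $O(\log^2k)$.

\begin{theorem}[Limiting efficiency]\label{thm:failure}
Fix $0<\kappa<2$, and let $\rho_0$ be uniform on the ball. As $k\to\infty$,
\[
\lim_{t\to\infty}\FE(\rho_t)=\lambda_R\{1+O(k^{-5/4}\log k)\}
=\lambda_\ast\Bigl\{1-\frac{2-\kappa}{k}+O(k^{-5/4}\log k)\Bigr\}.
\]
In particular, no limit point of the flow is $E$-optimal when $k$ is large. The same
holds for all symmetric initial designs in a $W_2$-neighbourhood of $\rho_0$ that
depends on $k$, including finitely supported ones.
\end{theorem}

\begin{proof}
Take $T$ from Proposition~\ref{prop:weight}. Since $\alpha_R=\kappa/k+O(k^{-2})$ and
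$\Lambda(\alpha_R)=\lambda_R$, Lemma~\ref{lem:static} gives
\[
\lambda_R-Ck^{-13/4}\log k\le\FE(\rho_T)\le\Lambda(p)\le\lambda_R+Ck^{-13/4}\log k .
\]
Apply Lemma~\ref{lem:trap} with $\nu=\rho_T$ and $\eta=k^{-4}$. By \eqref{eq:stable},
it applies from time $T$ onwards to every symmetric flow that starts close enough to
$\rho_0$. As $\lambda_R\sim\kappa/k^2$, the first equality follows. The second holds
because $r_R/r_\ast=1+O(k^{-2})$, so that
$\lambda_R/\lambda_\ast=(k+\kappa)/(k+2)+O(k^{-2})$.
\end{proof}

\section{Finite termination on homogeneous design spaces}\label{sec:hom}

\subsection{Entropy and sharpness}

On the ball, mass is lost irreversibly to one component of the optimal support. We now
consider models in which symmetry prevents this kind of concentration.

\begin{definition}[Homogeneous model]
A model with $m\ge2$ is homogeneous if the following hold.

\noindent
(a) The space $\Omega$ is an orbit of a compact connected group $K$ of orthogonal maps.

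\noindent
(b) The Lie algebra of $K$ contains matrices $B_1,\ldots,B_q$ such that
$\sum_j(B_jx)(B_jx)^\T$ is the projection onto $T_\Omega(x)$ for every $x\in\Omega$.

\noindent
(c) The components of $f$ span a $K$-invariant space and are orthonormal under the
invariant probability measure $\sigma$.
\end{definition}

Condition (b) holds on the unit sphere with the matrices $e_ie_j^\T-e_je_i^\T$, $i<j$,
and hence on products of unit spheres. The definition therefore covers orthonormal
trigonometric regression in any number of variables, and the spherical harmonic models
of \citet{dmp}.

In a homogeneous model $f(gx)=U_gf(x)$ for an orthogonal representation $U$ of $K$.
Thus $f$ is real analytic on $\Omega$, and $\|f\|^2=m$. It follows that
$\tr M_\rho=m$ and $\FE(\rho)\le1$, with equality exactly when $M_\rho=I_m$. Let
$H(\rho)=\int\log(d\rho/d\sigma)\,d\rho$, with $H(\rho)=\infty$ if $\rho$ has no density.

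\begin{proposition}[Entropy decrease]\label{prop:entropy}
In a homogeneous model, $H(\rho_t)\le H(\rho_0)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Assume that $H(\rho_0)<\infty$. The fields $v_G$ are smooth on $\Omega$, uniformly in
$G\in\Delta$, so the characteristics define diffeomorphisms. Liouville's formula gives
\[
H(\rho_T)=H(\rho_0)-\int_0^T\!\int_\Omega\operatorname{div}v_{G_t}\,d\rho_t\,dt .
\]
Let $D_j$ denote differentiation along the divergence-free field $B_jx$. By (b),
$v_G=\sum_j(D_j\psi_G)B_jx$, so $\operatorname{div}v_G=\sum_jD_j^2\psi_G$. If
$G\in\G(M_\rho)$ and $g\in K$, then
\[
\int\psi_G(gx)\,\rho(dx)=\tr(GU_gM_\rho U_g^\T)\ge\lambda_{\min}(M_\rho)
=\int\psi_G\,d\rho .
\]
The left-hand side is thus minimal at the identity. Taking $g=\exp(\epsilon B_j)$ and
differentiating twice gives $\int D_j^2\psi_G\,d\rho\ge0$.
\end{proof}

This is an analogue of the entropy inequality of \citet{lr}, and is in the spirit of
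the flow interchange principle of \citet{mms}. In \citet{lr} the entropy dissipation
bounds the energy gap. Here we use only its sign, and combine it with a consequence of
the nonsmoothness of $\FE$. Let $\mathcal A\subset\Delta$ be the closure of the union
of the sets $\G(M_\nu)$ over all designs $\nu$ that are not optimal, and put
\[
\beta(\rho)=\min_{G\in\mathcal A}\|v_G\|_\rho .
\]
The speed of the flow at a nonoptimal design $\rho$ is at least $\beta(\rho)$.

\begin{proposition}[A lower bound for the speed]\label{prop:sharp}
In a homogeneous model, $\beta$ is Lipschitz with respect to $W_2$, and
$\inf\{\beta(\rho):H(\rho)\le H_0\}>0$ for every finite $H_0\ge0$.
\end{proposition}

\begin{proof}
The fields $v_G$, $G\in\Delta$, have a common Lipschitz constant, which is also one for
$\beta$.

The functions $\psi_Q$, with $Q$ symmetric, form a finite-dimensional space that
contains the constants. Hence there is a constant $C$ such that each member $\psi$
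equals $\psi_Q$ for some $Q$ of operator norm at most $C\|\psi\|_\infty$. Let
$\lambda=\FE(\nu)<1$ and $G\in\G(M_\nu)$, and represent $\psi_G-1$ in this way.
Integration against $\sigma$ and $\nu$ gives $\tr Q=0$ and $\tr(QM_\nu)=\lambda-1$. The
matrix $P=(M_\nu-\lambda I_m)/(1-\lambda)$ is positive semidefinite with trace $m$, and
$\tr(QP)=-1$. Therefore
\[
\|\psi_G-1\|_\infty\ge1/(Cm).
\]
This bound extends to $\mathcal A$. Since $\int\psi_G\,d\sigma=1$, no $\psi_G$ with
$G\in\mathcal A$ is constant.

A nonconstant analytic function on a connected manifold has a critical set of measure
zero. As $\mathcal A$ is compact, $\beta(\rho)>0$ whenever $\rho$ has a density. The
set $\{H\le H_0\}$ is compact by lower semicontinuity of $H$, and the result follows.
\end{proof}

\subsection{Arrival at the optimum}

Finite termination near a sharp optimum is a familiar principle \citep{bf}. The entropy
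bound makes it global here.

\begin{theorem}[Finite termination]\label{thm:finite}
Consider a homogeneous model, and let $0\le H_0<\infty$. There are $T<\infty$ and
$\delta>0$ with the following property. If $W_2(\rho_0,\nu)\le\delta$ for some $\nu$
with $H(\nu)\le H_0$, then $\rho_T$ is $E$-optimal and $\rho_t=\rho_T$ for $t\ge T$. In
particular, the flow reaches an $E$-optimal design in finite time from an open dense
set of initial designs.
\end{theorem}

\begin{proof}
Let $\beta_0$ be the infimum in Proposition~\ref{prop:sharp}, and let $C_1$ be a
Lipschitz constant of $\beta$. Along the flow $\nu_t$ from $\nu$,
Proposition~\ref{prop:entropy} gives $\beta(\nu_t)\ge\beta_0$. By \eqref{eq:energy},
$\FE(\nu_t)$ increases at rate at least $\beta_0^2$ until it equals $1$. Hence
$\nu_{T_0}$ is optimal for $T_0=\beta_0^{-2}$.

By \eqref{eq:stable}, we can choose $\delta$, independently of $\nu$, so that
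\[
\beta(\rho_{T_0})\ge\frac{3\beta_0}4,\qquad
\eta:=1-\FE(\rho_{T_0})<\frac{\beta_0^2}{8C_1}.
\]
Consider any interval $[T_0,t)$ on which the design is not optimal and
$\beta\ge\beta_0/2$. The speed is at least $\beta_0/2$ there, and the integral of its
square is at most $\eta$. Thus
\[
W_2(\rho_{T_0},\rho_t)\le2\eta/\beta_0<\beta_0/(4C_1),\qquad t-T_0\le4/\beta_0^2 .
\]
The first inequality gives $\beta(\rho_t)>\beta_0/2$. A maximal interval of this kind
can therefore end only at an optimal design, and it does so by time $T=5/\beta_0^2$.
Afterwards the velocity vanishes, by \eqref{eq:energy}. Finally, designs of finite
entropy are dense.
\end{proof}

\begin{corollary}[Exact particle designs]\label{cor:exact}
In a homogeneous model, start the flow from $N$ independent draws from a density of
finite entropy. There are $T,C,c>0$, not depending on $N$, such that the particles form
an $E$-optimal equal-weight design at time $T$ with probability at least $1-Ce^{-cN}$.
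\end{corollary}

\begin{proof}
For fixed $\delta$, the empirical measure of a compactly supported law is within
$W_2$-distance $\delta$ of that law with probability at least $1-Ce^{-cN}$
\citep[Theorem~2]{fg}.
\end{proof}

\begin{remark}
For polynomials of degree at most $n$ on a sphere, the terminal configuration is a
spherical $2n$-design. The existence of such designs is well known \citep{brv}; the
point here is their attainment in bounded time from an arbitrary density of finite
entropy. The particle flow of a smooth criterion cannot arrive at an optimum in finite
time, since an optimum is an equilibrium of a smooth differential equation.
\end{remark}

\begin{remark}
The flow on the sphere is a case of the flow on a convex set. Extend $f$ to the ball by
$\|x\|^3f(x/\|x\|)$. Every $\psi_G$ with $G\in\Delta$ then has nonnegative outward
derivative, so the two definitions of $v_G$ agree on the sphere.
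\end{remark}

\section{Discussion}

Multiple eigenvalues are usually regarded as the obstacle in $E$-optimal design. For the
Wasserstein flow they are also useful: they determine the central weight in
Theorem~\ref{thm:success}, and keep the speed away from zero in
Theorem~\ref{thm:finite}. Theorem~\ref{thm:failure} shows that this is not enough in
general, even for a standard model with a uniform initial design. A small stationarity
measure should therefore be supplemented by a check of the equivalence theorem.

Some cases remain open. Theorem~\ref{thm:success} does not cover $k\le5$.
Theorem~\ref{thm:failure} is asymptotic in $k$, so it neither explains nor contradicts
the values reported by \citet{shi} for $k=2$ and $k=5$. By \eqref{eq:stable}, its
estimate also holds for independent uniform particles at any fixed large time as
$N\to\infty$. Such samples are not symmetric, however, and we have not proved that they
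remain trapped for all time. We have not treated the cube or time discretization.

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:flow}}\label{app:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
There is $C_0$ such that, for $x,y\in\Omega$ and $G\in\Delta$,
\begin{equation}\label{eq:key}
\langle v_G(x),x-y\rangle\le\psi_G(x)-\psi_G(y)+\tfrac12C_0\|x-y\|^2 .
\end{equation}
With $\nabla\psi_G$ in place of $v_G$, this is Taylor's theorem. The difference
$n=\nabla\psi_G(x)-v_G(x)$ is a bounded normal vector. It satisfies
$\langle n,y-x\rangle\le0$ on a convex set, and
$\langle n,y-x\rangle=O(\|x-y\|^2)$ on a compact submanifold.

\textit{Step 1: Stability and uniqueness.}
The superposition principle \citep[Theorem~8.2.1]{ags} represents a solution of a
continuity equation with bounded velocity as the law of a random integral curve.
Represent two solutions of \eqref{eq:flow} by $X_t$ and $Y_t$, with $(X_0,Y_0)$
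optimally coupled. We have $E\psi_{G_t}(X_t)=\FE(\rho_t)$ and
$E\psi_{G_t}(Y_t)\ge\FE(\rho_t')$. Hence \eqref{eq:key} gives, for almost every $t$,
\[
E\langle\dot X_t,X_t-Y_t\rangle\le\FE(\rho_t)-\FE(\rho_t')
+\tfrac12C_0E\|X_t-Y_t\|^2 .
\]
Add the same inequality with the solutions interchanged. Gronwall's lemma yields
\eqref{eq:stable}.

\textit{Step 2: Construction of characteristics.}
For constant $G$, the equation $\dot x=v_G(x)$ has a global solution from every point.
In the convex case it is a Lipschitz perturbation of the evolution generated by the
normal cone \citep[Ch.~III]{brezis}. For any measurable $G_t$, \eqref{eq:key} shows
that solutions are unique and depend continuously on the initial point.

Define $\rho^n_t$ by using, on each interval $[j/n,(j+1)/n)$, a constant matrix
$G^n_t\in\G(M_{\rho^n_{j/n}})$. Pass to a subsequence along which $G^n$ converges
weakly-$*$ in $L^\infty$ to a $\Delta$-valued function $G$. For each initial point the
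paths $x^n$ are equi-Lipschitz. Let $x$ be a locally uniform subsequential limit. Then
$\dot x^n\to\dot x$ and $\nabla\psi_{G^n}(x^n)\to\nabla\psi_G(x)$ weakly.

On a submanifold $v_G$ is linear in $G$, so $\dot x=v_{G_t}(x)$. On a convex set, the
inequalities $\langle\nabla\psi_{G^n}(x^n)-\dot x^n,y-x^n\rangle\le0$, $y\in\Omega$,
pass to the limit. Thus $\nabla\psi_{G_t}(x)-\dot x$ is a normal vector for almost
every $t$. Since both $\dot x$ and $-\dot x$ are tangent, Moreau's decomposition again
gives $\dot x=v_{G_t}(x)$. By uniqueness, the paths converge without further
extraction, and $\rho_t^n$ converges to the law $\rho_t$ of these characteristics.
Finally, $\tr(G_t^nM_{\rho_t^n})-\FE(\rho_t^n)=O(1/n)$, so $G_t\in\G(M_{\rho_t})$ for
almost every $t$.

\textit{Step 3: Identification of the field.}
For almost every $t$, both $M_{\rho_t}$ and $\FE(\rho_t)$ are differentiable, and
$\tr(G\dot M_{\rho_t})=\langle\nabla\psi_G,v_{G_t}\rangle_{\rho_t}$ for all $G$. If
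$G\in\G(M_{\rho_t})$, the nonnegative function
$t'\mapsto\tr(GM_{\rho_{t'}})-\FE(\rho_{t'})$ vanishes at $t$. Consequently
\[
\frac d{dt}\FE(\rho_t)=\langle\nabla\psi_G,v_{G_t}\rangle_{\rho_t}
\le\|v_G\|_{\rho_t}\|v_{G_t}\|_{\rho_t},
\]
with equality for $G=G_t$. This proves \eqref{eq:energy} and the minimality in
\eqref{eq:flow}.

In the invariant case, replace each $G_t^n$ by its average over the group. By induction
on $j$, the design $\rho^n_{j/n}$ is invariant and the average lies in
$\G(M_{\rho^n_{j/n}})$. Invariance passes to the limit.
\end{proof}

\section{Proofs for Section~\ref{sec:ball}}

\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}

\begin{proof}
For $a\ge0$ and $0\le s\le1$ we have $(s-a)^2\le a^2(1-s^2)+(1-a)^2s^2$. Take
expectations, divide by $k+a^2$ and minimize to obtain the upper bound in (i). For the
lower bound, use $(s-r)^2\ge r^2-2s$ on $\{s<1\}$.

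At $\xi_\alpha$, the eigenvector equations and the envelope theorem give
\[
1-\alpha=\frac{kr}{k+r-r^2},\qquad
\Lambda(\alpha)=\frac{(1-\alpha)(1-r)}k,\qquad
\Lambda'(\alpha)=\frac{2r-1}{k+r^2}.
\]
The first identity shows that $r$ is strictly decreasing in $\alpha$ and equals
$r_\gamma$ at $\alpha_\gamma$. The second gives
$\Lambda(\alpha)-\gamma(1-\alpha)=(1-\alpha)(r_\gamma-r)/k$. The rest of (ii) follows
from the third, since $r\ge1-\alpha$ and $r_\gamma\ge1/2$.

By (ii), $\min\{\Lambda(1-b_2),\gamma b_2\}\le\lambda_\gamma$, with equality at
$b_2=1-\alpha_\gamma$. This proves the assertion about radial designs. By concavity,
the overall maximum is attained among symmetric designs. These satisfy
$k\mu_2/\kappa+\mu_3=b_2/k$, so $\min(\mu_2,\mu_3)\le\gamma_\ast b_2$ and
$\FE\le\lambda_\ast$. Equality holds for a symmetric design with weight $\alpha_\ast$ at
the centre and the rest on the sphere, at points with
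$u=(1+\kappa)/(k+\kappa)\in[1/k,1]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weight}}\label{app:weight}

\begin{proof}
Throughout, $k$ is sufficiently large. Put
\[
\varepsilon=k^{-5/4},\qquad L_t=\frac{2A_t}k,\qquad
\tau_t=\frac{8\kappa}{k(k-1)}\int_0^tw_2\,dt' .
\]
Let $T\le\infty$ be the first time at which $L=1/\varepsilon$, or $\tau=k^{1/8}$, or
$\mu_3=\mu_2$. Initially $\mu_3>\mu_2$, because $\kappa<2$. Before time $T$ we therefore
have $w_3=0$ and $8h=\dot\tau(1-u)$. All the estimates below concern finite times
$t\le T$.

\textit{Step 1: The directions are almost frozen.}
The initial direction $\theta_0$ is uniform, and the moments of the sphere give
\[
E(u_0)=\frac3{k+2},\qquad \var(u_0)=\frac{24(k-1)}{(k+2)^2(k+4)(k+6)} .
\]
Call $\theta_0$ good if $u_0\le24k^{-1}\log k$. We have $u\le\max_i\theta_i^2$, and a
coordinate of a uniform direction exceeds $y$ in modulus with probability at most
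$2e^{-ky^2/2}$. Hence $\theta_0$ is good with probability at least $1-k^{-10}$.

Both in the interior and on the sphere, \eqref{eq:psi} gives
$\dot\theta=-\dot\tau s\nabla_\theta u/8$, where $\nabla_\theta$ is the spherical
gradient. Since $\|\nabla_\theta u\|^2\le16\sum_i\theta_i^6\le16u^{3/2}$,
\[
0\le u_0-u_t\le2\tau_tu_0^{3/2}.
\]
For good directions the right-hand side is at most $k^{-4/3}$. Thus
$E|u_t-3/(k+2)|\le\varepsilon$, and
\begin{equation}\label{eq:mu}
\mu_2=\gamma_R\{b_2+O(\varepsilon)\},\qquad
\mu_3=\frac2\kappa\gamma_R\{b_2+O(k\varepsilon)\}.
\end{equation}

\textit{Step 2: Comparison with frozen directions.}
Define $\hat c_t$ and $\bar c_t$ by the integral for $c_t$, with $8h$ replaced by
$\dot\tau(1-u_0)$ and by $\dot\tau$, respectively. Then $\hat c\le c\le\bar c$. The
quantity $\hat c$ depends on the point only through $\theta_0$, and $\bar c$ is common
to all points. For good directions,
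\[
\hat c\ge\bar c/2,\qquad c-\hat c\le k^{-4/3}\bar c .
\]
The variable $z_0$ is independent of $\theta_0$, and $\pr(z_0>y)=(1+y)^{-k/2}$.

Initially $\var(s)=4k/\{(k+2)^2(k+4)\}$ and $\mu_1\ge\var(s)/(k+1)$, so
$\FE(\rho_0)\ge1/(Ck^3)$. By \eqref{eq:energy} and \eqref{eq:z},
\[
1/(Ck^2)\le(k+1)\mu_1\le p\le(1+\bar c/2)^{-k/2}+k^{-10}.
\]
It follows that $\bar c\le Ck^{-1}\log k$, and so $k(c-\hat c)/2\le\varepsilon$ for good
directions. Put $\hat z_t=A_t(z_0-\hat c_t)_+\ge z_t$, and for $y\ge0$ define
\[
S(y)=\pr(z_t>y),\qquad \hat S(y)=\pr(\hat z_t>y)=E(1+\hat c+y/A)^{-k/2}.
\]
Then $p=S(0)$, and we write $\hat p=\hat S(0)$. Both are nonincreasing in time. The
inequality $(1+a+b)^{-k/2}\ge(1+a)^{-k/2}e^{-kb/2}$, valid for $a,b\ge0$, yields
\begin{equation}\label{eq:S}
(1-\varepsilon)\hat S(y)-k^{-10}\le S(y)\le\hat S(y),\qquad
\hat S(y)\ge\hat p\,e^{-y/L}.
\end{equation}

\textit{Step 3: The third eigenvalue stays inactive.}
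For $1\le\ell\le1/\varepsilon$, let $t_\ell$ be the first time at which $L=\ell$,
provided that this occurs by time $T$. In every left neighbourhood of $t_\ell$, the
weight $w_1$ is positive on a set of positive measure. By continuity,
\begin{equation}\label{eq:active}
\FE=\mu_1\le\mu_2\quad\text{at time }t_\ell .
\end{equation}
While $L\le1$ we have $E(z_t)\le AE(z_0)=2A/(k-2)\le3/2$. Thus $\pr(s\ge1/4)\ge1/2$ and
$b_2\ge1/32$. At time $t_1$, \eqref{eq:active} gives
\[
\frac{S(4)}{800}\le\frac{\pr(s\ge1/4)\pr(s<1/5)}{400}\le\var(s)
\le(k+1)\mu_1\le\frac Ck .
\]
By \eqref{eq:S}, $\hat p\le C/k$ from time $t_1$ onwards, and then $b_2\ge1-p\ge1/2$.
Hence $b_2\ge1/32$ at all times up to $T$. Since $k\varepsilon\to0$, \eqref{eq:mu} shows
that $\mu_3>\mu_2$ up to and including $T$.

\textit{Step 4: An upper bound for the interior mass.}
Let $\omega(\ell)=\ell^{-1}\log(1+\ell)$, so that $\omega(\ell)\ge\varepsilon\log2$ for
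$1\le\ell\le1/\varepsilon$. At time $t_\ell$, \eqref{eq:S} gives
$p-S(y)\le\hat p\{\min(1,y/\ell)+\varepsilon\}+k^{-10}$. Therefore
\begin{equation}\label{eq:e}
E(s;\,s<1)=\int_0^\infty\frac{p-S(y)}{(1+y)^2}\,dy
\le\hat p\{\omega(\ell)+\varepsilon\}+k^{-10}\le\frac{C\omega(\ell)}k .
\end{equation}
Also $b_2\le1-p+E(s;\,s<1)$. Combining Lemma~\ref{lem:static}(i) with \eqref{eq:mu},
\eqref{eq:active} and \eqref{eq:e}, we obtain
\[
\Lambda(p)-\gamma_R(1-p)\le C\omega(\ell)/k^2 .
\]
As a function of $p$, the left-hand side vanishes at $\alpha_R$ and has slope at least
$1/(2k+2)$ on $[0,1/4]$. Using \eqref{eq:S} once more, we conclude that
\begin{equation}\label{eq:upper}
p\le\hat p\le\alpha_R+C\omega(\ell)/k,\qquad t\ge t_\ell .
\end{equation}

\textit{Step 5: A lower bound for the interior mass.}
Let $\alpha'=\alpha_R-C'\varepsilon/k$, where $C'$ is a large constant. Whenever
$1-b_2<\alpha'$, Lemma~\ref{lem:static} and \eqref{eq:mu} give
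\[
\mu_1\le\lambda_R-\frac{C'\varepsilon}{2k(k+1)}<\lambda_R-C\gamma_R\varepsilon\le\mu_2 .
\]
At such times $h=0$ and $r\ge b_2>1-\alpha_R\ge k/(k+2)$. The last inequality holds
because $\alpha_R\sim\kappa/k$ and $\kappa<2$.

Fix $t$. If $1-b_2(t)\ge\alpha'$, then $p(t)\ge\alpha'$. Otherwise there is a last time
$t'<t$ at which $1-b_2=\alpha'$, since initially $1-b_2=4/(k+4)>\alpha'$. By
\eqref{eq:sdot}, the points with $z>2/k$ at time $t'$ move inwards during $[t',t]$.
Hence $p(t)$ is at least the value of $S(2/k)$ at time $t'$. Conditionally on
$\theta_0$, the law of $\hat s=1/(1+\hat z)$ belongs to $\mathcal R$. At time $t'$,
Lemma~\ref{lem:class} therefore gives
$\hat S(2/k)\ge1-E(\hat s^2)\ge1-b_2=\alpha'$. In either case, \eqref{eq:S} yields
\begin{equation}\label{eq:lower}
\hat p\ge p\ge\alpha_R-C\varepsilon/k .
\end{equation}

\textit{Step 6: A bound for $\tau$.}
For good directions $d\hat c/dt\ge\dot\tau/(2A)$. Differentiating
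$\hat p=E(1+\hat c)^{-k/2}$, we find that
\[
-\frac{d\hat p}{dt}\ge\frac{\dot\tau}{2L}\,\frac{\hat p-k^{-10}}{1+\bar c}
\ge\frac{\dot\tau\hat p}{4L}.
\]
Thus $d\tau\le4L\,d(-\log\hat p)$. By \eqref{eq:lower}, $\tau\le C\log k$ while $L\le1$.
From time $t_{2^j}$ onwards, \eqref{eq:upper} and \eqref{eq:lower} show that
$\log\hat p$ decreases by at most $C\omega(2^j)$. While $2^j\le L\le2^{j+1}$, the
quantity $\tau$ therefore increases by at most $C2^j\omega(2^j)\le C(j+1)$. Summing
over $0\le j\le\log_2(1/\varepsilon)$ gives
\[
\tau\le C\log^2k<k^{1/8}.
\]

If $T$ were infinite, both $A$ and $\tau$ would be bounded. Since $r\ge b_2\ge1/32$,
both $w_1$ and $w_2$ would be integrable, contrary to $w_1+w_2=1$. So $T$ is finite.
Steps 3 and 6 exclude two of the three stopping conditions, and hence
$T=t_{1/\varepsilon}$. The proposition now follows from
\eqref{eq:active}--\eqref{eq:lower} with $\ell=1/\varepsilon$.
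\end{proof}

\end{document}
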